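# A short convergence proof for the cautious modified L-BFGS method for generalized semi-symmetric tensor equations with a bounded level set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Liu and Cao recently proposed a modified L-BFGS method with a cautious update for the least-squares form of generalized semi-symmetric tensor equations. They showed that its gradients satisfy $\liminf_{k\to\infty}\|g_k\|=0$ under a Wolfe line search, provided that the initial level set is bounded and the initial matrices and their inverses are uniformly bounded. This note gives a short, self-contained proof of that theorem under the same assumptions. After the curvature pairs are rescaled, the L-BFGS matrix is a fixed polynomial in its data and is positive definite for arbitrary values of the pairs. One convergent subsequence then yields the theorem. No estimate of a trace, determinant, eigenvalue or norm of the updated matrices is needed, and Zoutendijk's condition is not used.

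**Keywords:** generalized tensor equations; limited-memory BFGS method; cautious update; global convergence; compactness

**Mathematics Subject Classification:** 90C30, 90C26, 90C53

## 1. Introduction

Systems of polynomial equations written in tensor form occur in models such as higher-order Markov chains and multilinear PageRank. A general nonhomogeneous system of this kind reads

$$\mathcal A_m x^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_2x=b, \tag{1}$$

where $b\in\mathbb R^n$ and each $\mathcal A_p$ is a real tensor of order $p$ and dimension $n$. Systems (1) with semi-symmetric coefficients are known as generalized semi-symmetric tensor equations (GSTEs).

Xu et al. [1] treated GSTEs by minimizing the squared residual with a modified limited-memory BFGS (ML-BFGS) method. It combines the L-BFGS scheme of Nocedal [2], the high-order curvature quantity used by Biglari and Ebadian [3], and the cautious update of Li and Fukushima [4]. Their main result [1, Theorem 4.1] states that a subsequence of the gradients tends to zero when the initial level set, the initial matrices and their inverses are bounded. The proof passes to the direct Hessian approximations and bounds their traces and determinants. From these bounds it derives eigenvalue bounds and an angle condition, which it combines with a lower bound on the step size.

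Spectral estimates are also the usual tool for related methods. Liu and Nocedal [5] used traces and determinants to analyze L-BFGS on uniformly convex functions. Berahas et al. [6] obtained eigenvalue bounds for a cautious L-BFGS method on nonconvex functions. More recently, Li [7] restricted the trace-determinant argument to the span of the stored pairs. Mannel et al. [8, Lemma 4.1] dispensed with traces and determinants by estimating the norm of the Hessian approximation from the direct recursion and the norm of its inverse from the inverse recursion. Mannel [9] combined these two estimates with an angle bound and a Zoutendijk-type condition to analyze another cautious method. The argument of [8, 9] can be adapted to ML-BFGS, and it is the simplest earlier route known to us.

This note shows that the matrix estimates can be omitted altogether. We divide each stored pair $(s,\widetilde y)$ by $\sqrt{s^\top\widetilde y}$. The inverse update then has no denominator, and it preserves positive definiteness with no condition on the pair. If the gradients stay away from zero, the cautious criterion keeps the rescaled pairs bounded. The L-BFGS matrices therefore have a positive definite limit along a subsequence, and the two Wolfe conditions contradict each other in this limit.

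Several ingredients are known. The positivity check in Lemma 4.1 is the textbook one [10, Section 6.1], and division by $\sqrt{s^\top y}$ occurs in the unrolled BFGS formula [10, Section 7.2]. The inequality in Lemma 4.2 appears within the proof of [1, Lemma 4.3] and is proved again here. The final passage to the limit follows the classical treatment of gradient-related directions [11, Section 1.2]; see also [9, Theorem 4.11] for Wolfe steps. Our contribution is to use the unconstrained polynomial form of the update in place of the spectral analysis.

Section 2 fixes the notation, and Section 3 recalls the method. Section 4 contains the proof, and Section 5 gives the conclusion.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb S^n_{++}$ is the set of symmetric positive definite $n\times n$ matrices. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

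**Definition 2.1.** For a real tensor $\mathcal A=(a_{i_1\cdots i_p})$ of order $p$ and dimension $n$, the vector $\mathcal Ax^{p-1}\in\mathbb R^n$ has components

$$(\mathcal Ax^{p-1})_i=\sum_{i_2,\ldots,i_p=1}^n a_{ii_2\cdots i_p}x_{i_2}\cdots x_{i_p}.$$

The tensor is *semi-symmetric* if its entries are unchanged by permutations of the last $p-1$ indices.

The residual of (1), the objective function and its gradient are

$$F(x)=\sum_{p=2}^m\mathcal A_px^{p-1}-b,\qquad f(x)=\frac12\|F(x)\|^2,\qquad g(x)=\nabla f(x). \tag{2}$$

All that we need from (2) is that $f$ is a nonnegative polynomial. For iterates $x_k$, we write

$$f_k=f(x_k),\qquad g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

## 3. Modified L-BFGS method with a cautious update

The method of [1] replaces $y_k$ by

$$\widetilde y_k=y_k+\frac{\phi_k^H}{\|s_k\|^2}s_k,\qquad \phi_k^H=4(f_k-f_{k+1})+2(g_{k+1}+g_k)^\top s_k. \tag{3}$$

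The pair $(s_k,\widetilde y_k)$ is *accepted* if it satisfies the cautious criterion

$$\frac{s_k^\top\widetilde y_k}{\|s_k\|^2}\ge\varepsilon_c\|g_k\|^\mu. \tag{4}$$

An accepted pair $(s,\widetilde y)$ acts on a matrix $H$ through the inverse BFGS update

$$H\longmapsto\Big(I-\frac{s\widetilde y^\top}{s^\top\widetilde y}\Big)H\Big(I-\frac{\widetilde ys^\top}{s^\top\widetilde y}\Big)+\frac{ss^\top}{s^\top\widetilde y}. \tag{5}$$

**Algorithm 1** (ML-BFGS method [1]).

**Step 1.** Choose $x_0\in\mathbb R^n$, constants $0<c_1<c_2<1$, $\varepsilon_c>0$ and $\mu>0$, an integer $\tilde m\ge1$, and a tolerance $\epsilon\ge0$. Start with $k=0$ and an empty memory.

**Step 2.** Terminate if $\|g_k\|\le\epsilon$.

**Step 3.** Choose an initial matrix $H_k^{(0)}\in\mathbb S^n_{++}$. Obtain $H_k$ from it by applying (5) with each stored pair, from the oldest to the newest. Put $d_k=-H_kg_k$.

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

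$$f_{k+1}\le f_k+c_1\alpha_kg_k^\top d_k, \tag{6}$$

$$g_{k+1}^\top d_k\ge c_2\,g_k^\top d_k. \tag{7}$$

**Step 5.** If (4) holds, store $(s_k,\widetilde y_k)$ and keep only the $\tilde m$ newest stored pairs. In either case, increase $k$ by one and return to Step 2.

**Remark 3.1.** *Step 3 is the recursive form of [1, (18)]. The factor printed there as $I-\widetilde\rho\,s^\top\widetilde y$, with $\widetilde\rho=1/(s^\top\widetilde y)$, is to be read as $I-\widetilde\rho\,\widetilde ys^\top$, in agreement with [1, (12) and (20)]. We allow $\epsilon=0$ so that the asymptotic statement also covers the method run without a positive tolerance.*

## 4. Convergence analysis

We use the two standing assumptions of [1, Section 4]. The second is stated there in the opening paragraph, as uniform boundedness of the initial matrices and their inverses.

**Assumption A.** The set $\mathcal L(x_0)=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.

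**Assumption B.** There are constants $0<\gamma_{\min}\le\gamma_{\max}$ with $\gamma_{\min}I\preceq H_k^{(0)}\preceq\gamma_{\max}I$ for all $k$.

An accepted pair has $s_i^\top\widetilde y_i>0$ by (4), so we may rescale it to

$$u_i=\frac{s_i}{\sqrt{s_i^\top\widetilde y_i}},\qquad v_i=\frac{\widetilde y_i}{\sqrt{s_i^\top\widetilde y_i}}. \tag{8}$$

Let $P_k\in(\mathbb R^n\times\mathbb R^n)^{\tilde m}$ be the chronological list of the rescaled pairs used to form $H_k$. If there are fewer than $\tilde m$ of them, we fill the list with pairs $(0,0)$.

**Lemma 4.1.** *There is a polynomial map $\Phi$, independent of $k$, such that $H_k=\Phi(H_k^{(0)},P_k)$. Moreover, $\Phi(H,P)\in\mathbb S^n_{++}$ for every $H\in\mathbb S^n_{++}$ and every $P\in(\mathbb R^n\times\mathbb R^n)^{\tilde m}$.*

*Proof.* In the variables (8), the update (5) is

$$H\longmapsto H^+=(I-uv^\top)H(I-vu^\top)+uu^\top.$$

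This is a polynomial in $(H,u,v)$, and the pair $(0,0)$ leaves $H$ unchanged. Define $\Phi(H,P)$ by applying it successively with the $\tilde m$ pairs of $P$. This gives the first assertion.

Now let $H\in\mathbb S^n_{++}$ and let $u,v,z\in\mathbb R^n$ be arbitrary. Then $H^+$ is symmetric, and

$$z^\top H^+z=w^\top Hw+(u^\top z)^2\ge0,\qquad\text{where } w=z-(u^\top z)v.$$

Equality forces $w=0$ and $u^\top z=0$, hence $z=0$. Thus each update maps $\mathbb S^n_{++}$ into itself. ∎

In particular, $g_k^\top d_k<0$ at every nonterminal iteration. Hence $s_k\ne0$, and by (6) the values $f_k$ decrease and the iterates stay in $\mathcal L(x_0)$.

**Lemma 4.2.** *Under Assumption A, there is a constant $L>0$ such that $\|\widetilde y_k\|\le3L\|s_k\|$ for all $k$.*

*Proof.* Let $L$ be a Lipschitz constant of the polynomial map $g$ on a closed ball containing $\mathcal L(x_0)$. By the mean value theorem, $f_{k+1}-f_k=g(\xi)^\top s_k$ for some $\xi$ on the segment from $x_k$ to $x_{k+1}$, which lies in this ball. Therefore

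$$|\phi_k^H|=2\big|\big(g_k-g(\xi)+g_{k+1}-g(\xi)\big)^\top s_k\big|\le2L\big(\|x_k-\xi\|+\|x_{k+1}-\xi\|\big)\|s_k\|=2L\|s_k\|^2.$$

Since $\|y_k\|\le L\|s_k\|$, the claim follows from (3). ∎

**Theorem 4.1.** *Under Assumptions A and B, every infinite sequence $\{x_k\}$ generated by Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, the algorithm terminates after finitely many iterations if $\epsilon>0$.*

*Proof.* Assume that the lower limit is positive. No $g_k$ vanishes, since the algorithm does not terminate, so there is $\eta>0$ with $\|g_k\|\ge\eta$ for all $k\ge0$. By (4) and Lemma 4.2, every accepted pair satisfies

$$\|u_i\|^2=\frac{\|s_i\|^2}{s_i^\top\widetilde y_i}\le\frac1{\varepsilon_c\eta^\mu},\qquad\|v_i\|\le3L\|u_i\|.$$

Together with Assumptions A and B, this shows that the sequence $(x_k,H_k^{(0)},P_k)$ is bounded. It therefore converges to some $(x_*,H_*^{(0)},P_*)$ along an infinite index set $K$.

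Put $g_*=g(x_*)$ and $H_*=\Phi(H_*^{(0)},P_*)$. We have $\|g_*\|\ge\eta$ and $H_*^{(0)}\succeq\gamma_{\min}I$. By Lemma 4.1, $H_*$ is positive definite and $H_k\to H_*$ along $K$. Consequently, along $K$,

$$d_k\to d_*=-H_*g_*,\qquad g_k^\top d_k\to g_*^\top d_*<0. \tag{9}$$

The values $f_k$ are decreasing and nonnegative, so (6) gives

$$0\le-c_1\alpha_kg_k^\top d_k\le f_k-f_{k+1}\to0.$$

By (9), it follows that $\alpha_k\to0$ along $K$. Hence $x_{k+1}=x_k+\alpha_kd_k\to x_*$ and $g_{k+1}\to g_*$ along $K$. Passing to the limit in (7), we obtain

$$g_*^\top d_*\ge c_2\,g_*^\top d_*,$$

which is impossible because $g_*^\top d_*<0$ and $c_2<1$. ∎

**Remark 4.1.** *The tensor structure plays no role in the proof. Under Assumptions A and B, the same argument applies to every continuously differentiable $f:\mathbb R^n\to\mathbb R$ with a locally Lipschitz gradient. Indeed, such a function is bounded below on the compact set $\mathcal L(x_0)$, and its gradient is Lipschitz on every closed ball.*

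**Remark 4.2.** *As in [1], the theorem concerns stationarity along a subsequence and does not assert that $F(x_k)\to0$. Unlike the estimates of [8, 9], the compactness argument relies on finite dimension and gives no explicit bound on the condition number of $H_k$. Theorem 4.1 requires no such bound.*

## 5. Conclusion

We have reproved the convergence theorem of [1] under its original assumptions of a bounded level set and uniformly bounded initial matrices and inverses. The proof uses a polynomial form of the update, one mean value estimate and one convergent subsequence. It also shows what each safeguard does. While the gradients stay away from zero, the cautious criterion bounds the rescaled pairs, and the limited memory makes $H_k$ a continuous function of a fixed number of them.

## References

1. Y. Xu, S. Liu, H. Cao, Modified limited-memory BFGS method with a cautious update for generalized semi-symmetric tensor equations, *J. Ind. Manag. Optim.*, **22** (2026), 4978–5000. https://doi.org/10.3934/jimo.2026172
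2. J. Nocedal, Updating quasi-Newton matrices with limited storage, *Math. Comp.*, **35** (1980), 773–782.
3. F. Biglari, A. Ebadian, Limited memory BFGS method based on a high-order tensor model, *Comput. Optim. Appl.*, **60** (2015), 413–422.
4. D. H. Li, M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, **11** (2001), 1054–1064.
5. D. C. Liu, J. Nocedal, On the limited memory BFGS method for large scale optimization, *Math. Program.*, **45** (1989), 503–528.
6. A. S. Berahas, J. Nocedal, M. Takáč, A multi-batch L-BFGS method for machine learning, arXiv:1605.06049, 2016.
7. D. Li, Two-sided L-BFGS: Safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems, arXiv:2612.36017, 2026.
8. F. Mannel, H. O. Aggrawal, J. Modersitzki, A structured L-BFGS method and its application to inverse problems, arXiv:2310.07296, 2023.
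9. F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805, 2024.
10. J. Nocedal, S. J. Wright, *Numerical optimization*, 2nd ed., New York: Springer, 2006.
11. D. P. Bertsekas, *Nonlinear programming*, 2nd ed., Belmont: Athena Scientific, 1999.
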